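# Optimal Private Learning of Markov Random Fields by Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn an Ising model, or a higher-order Markov random field, under differential privacy. For $p$ variables, bounded width and entrywise error $\alpha$, the known upper bound is of order $1/\alpha^4+\sqrt p/(\alpha^3\epsilon)$, while the known cost of privacy is at least $\sqrt p/(\alpha\epsilon)$. We close this gap: for $\alpha\ge 1/p$, the answer is $1/\alpha^2+\sqrt p/(\alpha^{3/2}\epsilon)$ up to logarithmic factors. Our algorithm runs in polynomial time. It applies private greedy coordinate descent to new scores, which express each interaction as the log-ratio of the optimal values of two convex programs. The same scores give the optimal rate for private graph recovery, including the exponent $e^{4\lambda}$ in the width $\lambda$ of an Ising model. Under pure privacy, we show that the sample complexity in high dimension is $\Theta(\lambda p\log p/(\alpha\epsilon))$, through an inefficient warm start.

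## 1 Introduction

Markov random fields (MRFs) are often fitted to records about people, such as genotypes, symptoms or survey answers. The fitted interactions can reveal who took part, which motivates learning them under differential privacy (DP). We consider distributions on $\{\pm1\}^p$ of the form

$$
P_\theta(z)\propto\exp\Big(\sum_{1\le|J|\le t}\theta_Jz^J\Big),\qquad z^J=\prod_{j\in J}z_j,\qquad \max_{i\in[p]}\sum_{J\ni i}|\theta_J|\le\lambda. \tag{1}
$$

Here $t$ is the *order* and $\lambda$ is the *width*. The case $t=2$ is the Ising model. We assume neither bounded degree nor high temperature.

Zhang et al. (2020) initiated the study of this problem under DP. They found the right dependence on $p$, but left polynomial gaps in the accuracy (Table 1). Their algorithm privately fits one logistic regression per variable, then bounds the error on the coefficients by the square root of the excess risk. The same square root is responsible for the $1/\alpha^4$ term in non-private bounds (Klivans and Meka, 2017; Wu et al., 2019).

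The width constraint provides structure that this approach does not fully use: at most $\lambda p/\alpha$ coefficients exceed $\alpha$. Mangold et al. (2023) call such vectors *quasi-sparse*. In private convex optimization, they showed that updating only the coordinate with the largest noisy gradient confines the privacy cost to the few coordinates that matter.

We carry this idea over to MRFs. The gradient of the usual loss is not a suitable guide, because it mixes the error on one interaction with the errors on its neighbors. We construct instead a score for each interaction. It estimates that interaction at rate $n^{-1/2}$, and it moves by $O(1/n)$ when one record of *any* dataset changes. Private greedy descent on these scores corrects one significant interaction per iteration, and we prove that the resulting cost is optimal.

**Table 1.** Sample complexity for Ising models of fixed width, without logarithmic factors. The smallest nonzero interaction is $\eta$, and $\alpha\ge1/p$. In the last row, graph recovery has $\eta\asymp\alpha$.

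| Task | Zhang et al. (2020) | This paper (upper and lower bound) |
|---|---|---|
| Interactions, $(\epsilon,\delta)$-DP | between $\frac{\sqrt p}{\alpha\epsilon}$ and $\frac1{\alpha^4}+\frac{\sqrt p}{\alpha^3\epsilon}$ | $\frac1{\alpha^2}+\frac{\sqrt p}{\alpha^{3/2}\epsilon}$ |
| Graph, $(\epsilon,\delta)$-DP | at most $\frac1{\eta^4\epsilon}$ | $\frac1{\eta^2}+\frac1{\eta\epsilon}$ |
| Either task, $\epsilon$-DP | at least $\frac p\epsilon+\frac{\sqrt p}{\alpha\epsilon}$ | $\frac p{\alpha\epsilon}$, for $p\gtrsim\alpha^{-5}$ |

We make three contributions, each valid for every fixed order $t$.

1. We determine the sample complexity of learning the interactions under $(\epsilon,\delta)$-DP, for fixed width and up to logarithmic factors. The algorithm runs in polynomial time and improves on quasi-sparse models.
2. We determine the sample complexity of $(\epsilon,\delta)$-DP graph recovery, including its exponential dependence $e^{2t\lambda}$ on the width. To our knowledge, the non-private part of this bound is also new.
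3. We determine the sample complexity under pure DP in high dimension, up to a constant depending only on $t$.

Section 2 reviews earlier work and Section 3 sets up notation. Section 4 presents the algorithm with its privacy guarantees, utility guarantees and matching lower bounds. Section 5 discusses what remains open. Complete proofs are in the appendices.

## 2 Related Work

**Learning MRFs.** Santhanam and Wainwright (2012) proved information-theoretic bounds for graph recovery, and Bresler (2015) gave an efficient algorithm for bounded degree. The interaction screening method of Vuffray et al. (2016) minimizes an exponential loss at each node. It achieves a $1/\alpha^2$ rate, but with polynomial dependence on the degree. Under a width constraint alone, Klivans and Meka (2017) obtained $e^{O(\lambda)}\log p/\alpha^4$ for Ising models, and Wu et al. (2019) obtained $\lambda^2e^{12\lambda}\log p/\alpha^4$. We use the exponential loss too, but we read the interaction off *optimal values* instead of minimizers. The cancellation behind this is related to doubly robust estimation of odds ratios (Tchetgen Tchetgen et al., 2010).

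**Private learning of MRFs.** The closest work is Zhang et al. (2020). They estimate interactions with private Frank-Wolfe (Talwar et al., 2015), and recover the graph by aggregating non-private estimates. Dependence on $\sqrt p$ also arises in private sparse covariance estimation (Kumar et al., 2026; Zhang, 2026). Those results concern moments, whereas the interactions of an MRF are nonlinear functionals of the distribution.

**Private greedy selection.** Our outer loop is the DP-GCD method of Mangold et al. (2023), applied to a quadratic surrogate. On this surrogate it resembles the peeling method used in sparse estimation (Cai et al., 2021). Ferrando et al. (2026) similarly select and measure poorly fitted covariance entries. What we add is a set of scores that makes greedy selection optimal for MRFs.

**Other tools.** Our graph recovery step is propose-test-release (Dwork and Lei, 2009). Our warm start is a private minimum-distance estimator (Bun et al., 2019). Its analysis conditions on most variables to weaken the dependence among the rest, as in Dagan et al. (2021). The lower bounds use fingerprinting (Bun et al., 2014; Kamath et al., 2022), packing (Hardt and Talwar, 2010) and coupling (Acharya et al., 2021).

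## 3 Preliminaries

**Models and tasks.** Fix $2\le t\le p$ and $\lambda>0$, both known to the learner. Let $\Theta$ be the set of parameters satisfying (1). We write

$$B=t\lambda,\qquad \kappa=2e^{2B}.$$

There are at most $p^t$ monomials. The *interactions* are the coefficients $\theta_{\mathcal I}=(\theta_I)_{I\in\mathcal I}$, where $\mathcal I$ consists of the $N=\binom pt$ subsets of size $t$. The learner receives $n$ independent records $D=(d_1,\dots,d_n)$ from $P_\theta$. An estimate $w$ is *$\alpha$-accurate* if $\|w-\theta_{\mathcal I}\|_\infty\le\alpha$.

The *graph* of $\theta$ joins $i$ and $j$ if $\theta_J\neq0$ for some $J\supseteq\{i,j\}$. The model is *$\eta$-identifiable* if $|\theta_J|\ge\eta$ for every inclusion-maximal $J$ in the support of $\theta$ with $|J|\ge2$.

Following Mangold et al. (2023), a vector is *$(a,s)$-quasi-sparse* if at most $s$ of its entries exceed $a$ in absolute value. Throughout, $\alpha,\eta,\epsilon\in(0,1]$ and $\delta\le1/e$. The positive constants $c_t,C_t$ depend only on $t$.

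**Differential privacy.** Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if, for all neighbors $D,D'$ and all events $S$,

$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta.$$

When $\delta=0$ we say $\epsilon$-DP, or pure DP. The *sensitivity* of a statistic is its largest change between neighbors. For statistics of sensitivity $\Delta$, we use the following facts (Dwork and Roth, 2014; Bun and Steinke, 2016).

- Adding $\mathrm{Lap}(\sigma)$ noise to one statistic is $(\Delta/\sigma)$-DP.
- Adding independent $\mathrm{Lap}(\sigma)$ noise to several, and reporting only the index of the largest, is $(2\Delta/\sigma)$-DP.
- Sampling $\phi$ with probability proportional to $\exp(-\epsilon\,q(\phi)/(2\Delta))$, where each $q(\phi)$ is such a statistic, is $\epsilon$-DP.
- The adaptive composition of $T$ mechanisms, each $\epsilon_0$-DP, is $T\epsilon_0$-DP. It is also $\big(T\epsilon_0^2/2+\epsilon_0\sqrt{2T\log(1/\delta)},\delta\big)$-DP.

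## 4 Private Greedy Learning of MRFs

### 4.1 The Algorithm

Fix a set $I$ with $2\le|I|\le t$. Let $\mathcal S(I)$ be the collection of sets $J$ of size at most $t$ that meet $I$ without containing it. For a parity $\omega\in\{\pm1\}$, define the convex loss

$$
\ell_I^\omega(u;z)=\mathbf 1\{z^I=\omega\}\exp\Big(-\sum_{J\in\mathcal S(I)}u_Jz^J\Big).
$$

Then set

$$
V_I^\omega=\min_{\|u\|_1\le B}\mathbb E_{z\sim P_\theta}\,\ell_I^\omega(u;z),\qquad \tau_I=\frac12\log\frac{V_I^{+1}}{V_I^{-1}}.
$$

**Proposition 4.1.** *Let $\theta\in\Theta$ and $u^*=(\theta_J)_{J\in\mathcal S(I)}$. Then $\|u^*\|_1\le B$. For both parities, $\nabla\mathbb E\,\ell_I^\omega(u^*;z)=0$ and $V_I^\omega\ge e^{-B}/2$. Moreover,*

$$|\tau_I-\theta_I|\le\sum_{J\supsetneq I}|\theta_J|.$$

*In particular, $\tau_I=\theta_I$ for every $I\in\mathcal I$.*

*Sketch of proof* (details in Appendix B.1). At $u^*$, the exponential cancels every term of the model that involves only part of $I$. The spins in $I$ then become uniform on their parity class, so the gradient vanishes. The two classes have masses in the ratio $e^{2\theta_I}$ when no larger monomial contains $I$. ∎

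For two spins, this is the classical log odds ratio formula. In general, it writes an interaction using only optimal values. An optimal value has low sensitivity even when the minimizer is unstable.

Let $\widetilde V_I^\omega$ be the value returned by a deterministic solver for

$$\min_{\|u\|_1\le B}\frac1n\sum_{l=1}^n\ell_I^\omega(u;d_l),$$

run until it is at most $e^B/n$ above the minimum. Our scores are

$$
\widehat\tau_I=\frac12\log\frac{\max(\widetilde V_I^{+1},\,e^{-B}/2)}{\max(\widetilde V_I^{-1},\,e^{-B}/2)}. \tag{2}
$$

They are never released directly. Algorithm 1 runs private greedy coordinate descent, with unit step size, on $\frac12\|w-\widehat\tau_{\mathcal I}\|_2^2$.

> **Algorithm 1: Private greedy learning of interactions**
>
> **Input:** dataset $D$, initial point $w^0\in\mathbb R^{\mathcal I}$, iteration count $T$, noise scale $\sigma$.
>
> 1. Compute $\widehat\tau_I$ for all $I\in\mathcal I$.
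> 2. For $k=0,\dots,T-1$, with fresh independent $\mathrm{Lap}(\sigma)$ variables $\chi_I^k$ and $\xi^k$:
>    - Select $I_k=\arg\max_{I\in\mathcal I}\big(|w_I^k-\widehat\tau_I|+\chi_I^k\big)$.
>    - Set $w_{I_k}^{k+1}=\widehat\tau_{I_k}+\xi^k$ and keep the other coordinates.
> 3. Return $w^T$.

### 4.2 Privacy Guarantees

**Theorem 4.2.** *Every score $\widehat\tau_I$ has sensitivity at most $\Delta=2\kappa/n$. Algorithm 1 is $(\epsilon,\delta)$-DP for $\sigma=6\Delta\sqrt{T\log(1/\delta)}/\epsilon$, and it is $\epsilon$-DP for $\sigma=3\Delta T/\epsilon$.*

*Sketch of proof* (details in Appendix A). The losses lie in $[0,e^B]$, so one record moves each minimum by at most $e^B/n$. The floor in (2) makes the logarithm Lipschitz. Each iteration is then $(3\Delta/\sigma)$-DP, and we compose. ∎

### 4.3 Utility Guarantees

**Theorem 4.3.** *Let $\zeta\in(0,1/2)$, and let $\theta\in\Theta$ have $(\alpha/2,s)$-quasi-sparse interactions, with $1\le s\le N$. Run the $(\epsilon,\delta)$-DP version of Algorithm 1 with $w^0=0$ and $T=s$. Its output is $\alpha$-accurate with probability at least $1-\zeta$ whenever*

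$$
n\ge C_t\,e^{2t\lambda}\log(p/\zeta)\left(\frac{(1+\lambda)^2}{\alpha^2}+\frac{\sqrt{s\log(1/\delta)}}{\alpha\epsilon}\right). \tag{3}
$$

*The $\epsilon$-DP version satisfies the same statement with $s$ in place of $\sqrt{s\log(1/\delta)}$. Every $\theta\in\Theta$ meets the hypothesis with*

$$s=s_\alpha:=\min(\lceil\lambda p/\alpha\rceil,N).$$

*Sketch of proof* (details in Appendix B). By convexity, each empirical minimum is controlled by the value and gradient at the single point $u^*$. Bernstein's inequality then shows that all scores are accurate. At each iteration, either a large residual is removed, or the greedy rule certifies that all residuals are already small. In the second case they stay small. ∎

The next theorem gives the lower bounds for all of our results.

**Theorem 4.4** (proof in Appendix E). *Let $m=\lfloor p/t\rfloor\ge8$. Consider an $(\epsilon,\delta)$-DP algorithm that succeeds with probability at least $2/3$ on every model of the indicated class.*

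1. *Let $\lambda_0=\min(\lambda,1/(2t))$ and $\delta\le1/(40n)$. Suppose that $1\le s\le m\min(\lfloor\lambda_0/(12\alpha)\rfloor,m^{t-1})$. Then $\alpha$-accuracy on models in $\Theta$ with at most $s$ nonzero coefficients requires*
$$n\ge c_t\frac{\sqrt s}{\alpha\epsilon}.$$

2. *Let $2^t\eta\le\min(1,\lambda)$ and $\delta\le\epsilon/8$. Recovering the graph of $\eta$-identifiable models in $\Theta$ requires*
$$n\ge c_t\,e^{2t\lambda}\left(\frac{\log p}{\eta^2}+\frac{\log\min(p,\epsilon/\delta)}{\eta\epsilon}\right).$$
*The same holds for $(\eta/3)$-accuracy. The first term applies even without privacy.*

3. *Let $\delta=0$, $\alpha\le\lambda/3$ and $p\ge2t\lambda/\alpha$. Both $\alpha$-accuracy on $\Theta$ and graph recovery for $3\alpha$-identifiable models in $\Theta$ require*
$$n\ge c_t\frac{\lambda p\log(p\alpha/\lambda)}{\alpha\epsilon}.$$

**Discussion of the utility bounds.**

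*Worst-case models.* Fix $t$ and $\lambda$, let $\alpha$ be below a constant, and let $\delta\le1/(40n)$. Up to factors logarithmic in $p$ and $1/\delta$, Theorems 4.3 and 4.4 show that the sample complexity is

$$
\frac1{\alpha^2}+\frac{\sqrt{\min(p/\alpha,\;p^t)}}{\alpha\epsilon}.
$$

*Quasi-sparse models.* If only $s$ interactions are significant, the dependence on $p$ is logarithmic. The learner need not know $s$. It can take the largest $T\le N$ for which (3) holds with $s=T$, and this covers every smaller $s$.

*Without privacy.* For Ising models, the scores alone are $\alpha$-accurate from $O((1+\lambda)^2e^{4\lambda}\log p/\alpha^2)$ samples (Lemma B.1). By part 2 of Theorem 4.4, this is optimal up to the factor $(1+\lambda)^2$. The matching example uses external fields, which (1) allows.

### 4.4 Better Utility for Graph Recovery

In an identifiable model, the scores separate edges from non-edges by a gap. One private test can confirm this gap for all pairs at once. Define

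$$
M_{ij}=\max_{I\supseteq\{i,j\},\,|I|\le t}|\widehat\tau_I|,\qquad \Gamma=\min_{i\ne j}|M_{ij}-\eta/2|.
$$

If $\Gamma+\mathrm{Lap}(\Delta/\epsilon)>\Delta+\Delta\log(1/\delta)/\epsilon$, we release the graph $\widehat G=\{\{i,j\}:M_{ij}>\eta/2\}$. Otherwise we report failure.

**Theorem 4.5** (proof in Appendix C). *This procedure is $(\epsilon,\delta)$-DP. For $\zeta\in(0,1/2)$, it recovers the graph of every $\eta$-identifiable $\theta\in\Theta$ with probability at least $1-\zeta$ whenever*

$$
n\ge C_t\,e^{2t\lambda}\left(\frac{(1+\lambda)^2\log(p/\zeta)}{\eta^2}+\frac{\log(1/(\delta\zeta))}{\eta\epsilon}\right).
$$

For constant $\zeta$ and $p^{-O(1)}\le\delta\le\epsilon^2/8$, this matches part 2 of Theorem 4.4 up to constants and the factor $(1+\lambda)^2$.

### 4.5 Warm Starts for Pure Privacy

Under pure DP, Algorithm 1 started at zero uses about $p/(\alpha^2\epsilon)$ samples. A good initial point removes one factor $1/\alpha$.

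**Theorem 4.6.** *There is an $\epsilon$-DP algorithm that is $\alpha$-accurate with probability at least $2/3$ on every $\theta\in\Theta$ whenever*

$$
n\ge C_t\frac{\lambda p\log p}{\alpha\epsilon}+C_{t,\lambda}\frac{\log p}{\alpha^6\epsilon},
$$

*where $C_{t,\lambda}$ depends only on $t$ and $\lambda$.*

*Sketch of proof* (details in Appendix D). Two models that disagree on many interactions can be told apart from a single record, by a test with a short description. A private minimum-distance estimator therefore gets all but $O(\alpha^{-5})$ interactions right. Algorithm 1 finds and corrects the rest. ∎

Once $p$ exceeds a large enough multiple of $\alpha^{-5}$, depending on $t$ and $\lambda$, this matches part 3 of Theorem 4.4. The leading term is then *linear* in the width. For Ising models, thresholding gives the same result for graph recovery.

### 4.6 Computational Cost

Each program behind (2) has at most $p^t$ variables. It is $e^B$-smooth in $\ell_1$ norm, on a set of diameter $2B$. After $k\ge1$ steps, Frank-Wolfe has error at most $8B^2e^B/(k+2)$ (Jaggi, 2013), so $\lceil8B^2n\rceil$ steps suffice. The algorithms of Theorems 4.3 and 4.5 thus use $\mathrm{poly}(n,p^t,\lambda)$ arithmetic operations. The warm start of Theorem 4.6 is not efficient.

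## 5 Conclusion and Discussion

We determined the sample complexity of learning bounded-width MRFs under approximate DP, for both the interactions and the graph, with polynomial-time algorithms. Each interaction is an exact function of two convex optimal values, and greedy selection spends the privacy budget only on the significant ones.

Some questions remain. For learning interactions under approximate DP, we have not matched the logarithmic factors, nor the dependence on $\lambda$ of the $\sqrt s$ term. Under pure DP, our bounds match only for $p\gtrsim\alpha^{-5}$, and our efficient algorithm loses a factor $1/\alpha$ at fixed width. We do not know whether that loss is necessary.

## A Proof of Privacy

*Proof of Theorem 4.2.* For $\|u\|_1\le B$, the loss $\ell_I^\omega(u;z)$ lies in $[0,e^B]$. Replacing one record changes the empirical objective by at most $e^B/n$ at every feasible point, so it changes the minimum by at most that much. Including the solver's error, $\widetilde V_I^\omega$ has sensitivity at most $2e^B/n$.

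The map $v\mapsto\log\max(v,e^{-B}/2)$ is $2e^B$-Lipschitz. Hence $\widehat\tau_I$ has sensitivity at most $4e^{2B}/n=\Delta$.

Given $w^k$, each $|w_I^k-\widehat\tau_I|$ also has sensitivity at most $\Delta$. The selection is $(2\Delta/\sigma)$-DP and the update is $(\Delta/\sigma)$-DP, so one iteration is $\epsilon_0$-DP with $\epsilon_0=3\Delta/\sigma$.

For the second choice of $\sigma$, we have $T\epsilon_0=\epsilon$. For the first, $\epsilon_0=\epsilon/(2\sqrt{T\log(1/\delta)})$, and the composed parameter is

$$\frac{\epsilon^2}{8\log(1/\delta)}+\frac\epsilon{\sqrt2}\le\epsilon.\qquad∎$$

## B Proof of Utility

### B.1 The Key Identity

*Proof of Proposition 4.1.* Write $z=(x,y)$, where $x$ holds the spins in $I$. The exponent in (1) splits as

$$
H_0(y)+x^Ig(y)+\sum_{J\in\mathcal S(I)}u_J^*z^J,\qquad g(y)=\sum_{J\supseteq I}\theta_Jy^{J\setminus I},
$$

where $H_0$ collects the terms disjoint from $I$. Let $G=\sum_{J\supseteq I}|\theta_J|$. Summing the width constraint over $i\in I$ and using $|I|\ge2$ gives

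$$2G+\|u^*\|_1\le B. \tag{4}$$

With $Z$ the normalizing constant of $P_\theta$,

$$
P_\theta(z)\,\ell_I^\omega(u^*;z)=Z^{-1}\mathbf 1\{x^I=\omega\}\,e^{H_0(y)+\omega g(y)}. \tag{5}
$$

For $J\in\mathcal S(I)$, the set $K=J\cap I$ is a nonempty proper subset of $I$. Therefore

$$\sum_x\mathbf 1\{x^I=\omega\}x^K=\frac12\sum_x(x^K+\omega x^{I\setminus K})=0.$$

Multiplying (5) by $z^J$ and summing gives $\mathbb E[z^J\ell_I^\omega(u^*;z)]=0$. So the gradient vanishes at $u^*$. This point is feasible by (4), and hence optimal by convexity. Summing (5) yields

$$
V_I^\omega=2^{|I|-1}Z^{-1}\sum_ye^{H_0(y)+\omega g(y)}.
$$

The ratio $V_I^{+1}/V_I^{-1}$ is thus a weighted average of the numbers $e^{2g(y)}$. So $\tau_I$ lies between $\min g$ and $\max g$, which proves the bound on $|\tau_I-\theta_I|$.

Finally, $Z\le2^{|I|}e^{G+\|u^*\|_1}\sum_ye^{H_0(y)}$. Hence $V_I^\omega\ge\frac12e^{-2G-\|u^*\|_1}\ge\frac12e^{-B}$. ∎

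### B.2 Concentration Lemma

**Lemma B.1.** *Let $\zeta\in(0,1)$, $L=\log(4p^{2t}/\zeta)$ and $e_n=7(1+B)\sqrt{\kappa L/n}$. If $e_n\le1$, then with probability at least $1-\zeta$, we have $|\widehat\tau_I-\tau_I|\le e_n$ for all $I$ with $2\le|I|\le t$.*

*Proof.* Let $\rho=\sqrt{3\kappa L/n}$, so that $4(1+B)\rho\le e_n\le1$. Fix $I$ and $\omega$, and write $V=V_I^\omega$.

For $J\in\mathcal S(I)\cup\{\emptyset\}$, let $X_J=z^J\ell_I^\omega(u^*;z)$. Its mean is $V$ if $J=\emptyset$, and zero otherwise. In both cases $|X_J-\mathbb EX_J|\le e^B$ and $\mathbb EX_J^2\le e^BV$. Since $e^B/V\le\kappa$, Bernstein's inequality bounds the deviation of the empirical mean $\overline X_J$:

$$
\Pr\big[|\overline X_J-\mathbb EX_J|>\rho V\big]\le2\exp\Big(-\frac{n\rho^2V^2}{2e^BV+\frac23e^B\rho V}\Big)\le2e^{-n\rho^2/(3\kappa)}=2e^{-L}.
$$

There are at most $2p^{2t}$ triples $(I,\omega,J)$. With probability at least $1-\zeta$, none of these deviations occurs.

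On this event, the empirical objective $F$ satisfies $|F(u^*)-V|\le\rho V$ and $\|\nabla F(u^*)\|_\infty\le\rho V$. By convexity, every feasible $u$ satisfies

$$
F(u)\ge F(u^*)-\|\nabla F(u^*)\|_\infty\|u-u^*\|_1\ge(1-\rho-2B\rho)V.
$$

Also $\min F\le F(u^*)\le(1+\rho)V$, and the solver's error is at most $e^B/n\le\kappa V/n\le\rho V$. Thus

$$|\widetilde V_I^\omega/V-1|\le2(1+B)\rho\le1/2.$$

Applying the floor preserves this bound, because $V\ge e^{-B}/2$. Since $|\log(1+v)|\le2|v|$ for $|v|\le1/2$, we get $|\widehat\tau_I-\tau_I|\le4(1+B)\rho\le e_n$. ∎

### B.3 Descent Lemma

**Lemma B.2.** *Suppose that $\|\widehat\tau_{\mathcal I}-\theta_{\mathcal I}\|_\infty\le e_n$, that $\theta_{\mathcal I}-w^0$ is $(a,T)$-quasi-sparse, and that every noise variable in Algorithm 1 has absolute value at most $\nu$. Then*

$$\|w^T-\theta_{\mathcal I}\|_\infty\le a+2e_n+3\nu.$$

*Proof.* Call $|w_I^k-\widehat\tau_I|$ the residual of $I$, and call it large if it exceeds $b=\max(a+e_n,\nu)$. Initially, at most $T$ residuals are large. An update leaves the selected residual at most $\nu$ and changes no other, so it never creates a large one.

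If every iteration selects a large residual, none is left after $T$ iterations. Otherwise, some iteration selects a residual of at most $b$. By the greedy rule, all residuals are then at most $b+2\nu$, and later updates preserve this.

In both cases $\|w^T-\widehat\tau_{\mathcal I}\|_\infty\le a+e_n+3\nu$. The triangle inequality concludes. ∎

### B.4 General Utility Result

*Proof of Theorem 4.3.* The algorithm draws $T(N+1)$ Laplace variables. With probability at least $1-\zeta/2$, all are bounded in absolute value by

$$\nu=\sigma\log(2T(N+1)/\zeta)\le C_t\,\sigma\log(p/\zeta).$$

Apply Lemma B.1 with failure probability $\zeta/2$, and recall that $\tau_{\mathcal I}=\theta_{\mathcal I}$. With $\sigma$ from Theorem 4.2, the assumed bound on $n$ gives $2e_n\le\alpha/4$ and $3\nu\le\alpha/4$. Lemma B.2 with $a=\alpha/2$ gives $\alpha$-accuracy.

For the last claim, summing the width constraints gives $\|\theta_{\mathcal I}\|_1\le\lambda p/t\le\lambda p/2$. So at most $\lambda p/\alpha$ interactions exceed $\alpha/2$. ∎

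## C Graph Recovery

*Proof of Theorem 4.5.* The statistics $M_{ij}$ and $\Gamma$ have sensitivity at most $\Delta$. Consider two neighboring datasets.

If they give the same graph $\widehat G$, the output is the same post-processing of an $\epsilon$-DP Laplace mechanism in both cases. If they give different graphs, some $M_{ij}$ crosses $\eta/2$, so $\Gamma\le\Delta$ for both datasets. Each then releases a graph with probability at most $\delta/2$, and the two output laws are within total variation distance $\delta$. This proves privacy.

For utility, suppose first that $\{i,j\}$ is not an edge. Proposition 4.1 gives $\tau_I=0$ for all $I\supseteq\{i,j\}$. If $\{i,j\}$ is an edge, it lies in a maximal set $I$ of the support, and $|\tau_I|=|\theta_I|\ge\eta$.

By Lemma B.1 and the bound on $n$, all scores have error at most $\eta/4$ with probability at least $1-\zeta/2$. Then $\widehat G$ is the true graph and $\Gamma\ge\eta/4$. The bound on $n$ also gives

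$$\eta/4\ge\Delta+\Delta\log(1/(\delta\zeta))/\epsilon,$$

so the test passes with probability at least $1-\zeta/2$. ∎

## D Pure Privacy

### D.1 Key Lemma on Short Tests

**Lemma D.1.** *For $a\in(0,1]$, there are an integer $s_0=O_{t,\lambda}(a^{-5})$ and a nonempty family $\mathcal T$ of subsets of $\{\pm1\}^p$, with $\log|\mathcal T|=O_{t,\lambda}(a^{-6}\log p)$, such that the following holds. If $\theta,\theta'\in\Theta$ satisfy $|\theta_I-\theta_I'|>a$ for more than $s_0$ sets $I\in\mathcal I$, then some $E\in\mathcal T$ satisfies $P_\theta(E)-P_{\theta'}(E)\ge0.8$.*

*Proof.* Set

$$
r=\Big\lceil\frac{7\cdot2^{t+3}e^{2B}}{a^2}\Big\rceil,\qquad M=\lceil(1+\lambda)t^3r^2\rceil,\qquad s_0=\Big\lceil\frac{2t\lambda M}a\Big\rceil.
$$

*Step 1: finding weakly interacting sets.* Call $I\in\mathcal I$ bad if $|\theta_I-\theta_I'|>a$. Each node lies in at most $2\lambda/a$ bad sets. So we can greedily pick $M$ pairwise disjoint bad sets.

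Choose $r$ of these uniformly at random. Call a monomial *crossing* if it meets at least two chosen sets, and give $J$ the weight $|\theta_J|+|\theta_J'|$. The monomials meeting the $M$ sets have total weight at most $2\lambda tM$. Each is crossing with probability at most $\binom t2(r/M)^2$. The expected crossing weight is therefore at most $\lambda t^3r^2/M\le1$.

Fix $I_1,\dots,I_r$ with crossing weight at most $1$, and let $R$ be their union. Write $z=(x,y)$, where $x$ holds the spins in $R$.

*Step 2: the conditional laws are far apart.* Fix $y$. Let $h_k$ be the sum of the non-crossing terms of $\theta$ that meet $I_k$, viewed as a function of the spins in $I_k$. Let $q_k\propto e^{h_k}$ be the corresponding law, and define $q_k'$ from $\theta'$ in the same way. Since the crossing terms sum to at most $1$ in absolute value,

$$P_\theta(x\mid y)\le e^2\prod_kq_k(x_{I_k}),\qquad P_{\theta'}(x\mid y)\le e^2\prod_kq_k'(x_{I_k}).$$

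As $|h_k|\le B$, all values of $q_k$ are at least $2^{-t}e^{-2B}$, and likewise for $q_k'$.

Because $|I_k|=t$, the top Fourier coefficient of $\log(q_k/q_k')$ equals $\theta_{I_k}-\theta_{I_k}'$. So $|\log(q_k/q_k')|>a$ at some point, and at that point $(\sqrt{q_k}-\sqrt{q_k'})^2\ge2^{-t}e^{-2B}a^2/4$. Hence

$$\sum\sqrt{q_kq_k'}=1-\frac12\sum\big(\sqrt{q_k}-\sqrt{q_k'}\big)^2\le1-2^{-t-3}e^{-2B}a^2.$$

By the choice of $r$,

$$
\sum_x\sqrt{P_\theta(x\mid y)P_{\theta'}(x\mid y)}\le e^2e^{-7}=e^{-5}. \tag{6}
$$

*Step 3: shortening the likelihood ratio test.* We use Maurey's sampling argument. Let $H$ be the sum of the terms of $\theta$ that meet $R$. Its coefficients have $\ell_1$ norm at most $rB$.

Draw $K=\lceil2r^2B^2(tr+5)\rceil$ independent random functions. Each equals $rB\,\mathrm{sign}(\theta_J)z^J$ with probability $|\theta_J|/(rB)$, for $J$ meeting $R$, and equals zero with the remaining probability. Let $\widetilde H$ be their average. Define $H'$ and $\widetilde H'$ from $\theta'$ in the same way. By Hoeffding's inequality, for every $z$,

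$$\Pr[|\widetilde H(z)-H(z)|>1]\le2e^{-tr-5}.$$

Call $y$ good if both approximations have error at most $1$ for all $2^{tr}$ values of $x$. Each $y$ fails to be good with probability at most $4e^{-5}\le0.03$. So we can fix $\widetilde H$ and $\widetilde H'$ such that

$$P_\theta(y\text{ is not good})+P_{\theta'}(y\text{ is not good})\le0.06.$$

Let $Q(x\mid y)\propto e^{\widetilde H(x,y)}$ and $Q'(x\mid y)\propto e^{\widetilde H'(x,y)}$. Take $E=\{(x,y):Q(x\mid y)>Q'(x\mid y)\}$.

For good $y$, the laws $Q$ and $Q'$ are pointwise within a factor $e^2$ of the true conditional laws. Outside $E$ we then have $P_\theta(x\mid y)\le e^4P_{\theta'}(x\mid y)$, and so

$$P_\theta(x\mid y)\le e^2\sqrt{P_\theta(x\mid y)P_{\theta'}(x\mid y)}.$$

By (6), $P_\theta(E^c\mid y)\le e^{-3}$. Symmetrically, $P_{\theta'}(E\mid y)\le e^{-3}$. Therefore

$$P_\theta(E)-P_{\theta'}(E)\ge1-0.06-2e^{-3}\ge0.8.$$

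The event $E$ is determined by $R$ and by $2K$ signed or zero monomials. Let $\mathcal T$ contain all events of this form and the empty event. Then $|\mathcal T|\le1+p^{tr}(2p^t+1)^{2K}$, with $K=O_{t,\lambda}(a^{-6})$. ∎

### B.2 applied to a warm start

*Proof of Theorem 4.6.* Take $a=\alpha/3$ in Lemma D.1. For $\theta'\in\Theta$, let $[\theta']$ be its interactions rounded toward zero to multiples of $a$. Let $\Phi$ be the set of all such vectors. Each is $a$ times an integer vector of $\ell_1$ norm at most $\lambda p/a$, so

$$\log|\Phi|\le(\lambda p/a)\log(2p^t+1).$$

With $P_n$ the empirical distribution, define for $\phi\in\Phi$

$$
q(\phi)=\inf_{\theta'\in\Theta:\,[\theta']=\phi}\ \max_{E\in\mathcal T}|P_n(E)-P_{\theta'}(E)|.
$$

This statistic has sensitivity at most $1/n$. Sample $\phi$ with probability proportional to $e^{-\epsilon nq(\phi)/4}$, which is $(\epsilon/2)$-DP. Then run the $(\epsilon/2)$-DP version of Algorithm 1 with $w^0=\phi$ and $T=\min(s_0,N)$. The whole procedure is $\epsilon$-DP.

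Under the assumed bound on $n$, each of the following four events fails with probability at most $1/12$.

1. We have $\max_{E\in\mathcal T}|P_n(E)-P_\theta(E)|\le0.1$. This follows from Hoeffding's inequality and the bound on $|\mathcal T|$.
2. We have $q(\phi)\le\min q+0.1$. This fails with probability at most $|\Phi|e^{-\epsilon n/40}$.
3. All scores have error at most $a/4$, by Lemma B.1.
4. All noise variables are at most $a/6$ in absolute value. Indeed, their scale is $12\kappa T/(n\epsilon)$, with $T=O_{t,\lambda}(a^{-5})$, and there are at most $N(N+1)$ of them.

On the first two events, $q(\phi)\le q([\theta])+0.1\le0.2$. So some $\theta'\in\Theta$ with $[\theta']=\phi$ satisfies $|P_\theta(E)-P_{\theta'}(E)|<0.4$ for all $E\in\mathcal T$. By Lemma D.1, at most $s_0$ interactions of $\theta$ and $\theta'$ differ by more than $a$. Hence $\theta_{\mathcal I}-\phi$ is $(2a,T)$-quasi-sparse.

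Lemma B.2 is deterministic, so it applies although $\phi$ depends on the data. It bounds the final error by $2a+a/2+a/2=\alpha$. ∎

## E Proof of the Lower Bounds

We prove the three parts of Theorem 4.4 in turn.

### E.1 Interactions under Approximate Privacy

*The family.* Split $tm$ of the nodes into $t$ parts, each identified with $\mathbb Z_m$. Each shift $(v_2,\dots,v_t)\in\mathbb Z_m^{t-1}$ defines $m$ disjoint hyperedges $(i,i+v_2,\dots,i+v_t)$. Different shifts give different hyperedges.

Put $b=12\alpha$. By the assumption on $s$, we have $b\le\lambda_0\le1/4$, and we can choose a set $\mathcal E$ of $s$ hyperedges with degree at most $\lambda_0/b$. Draw $(\theta_I)_{I\in\mathcal E}$ uniformly from $[-b,b]^{\mathcal E}$, and set all other coefficients to zero. The width is at most $\lambda_0$.

*A variance bound.* We claim that, under each of these models,

$$
\mathrm{Var}\Big(\sum_{I\in\mathcal E}a_Iz^I\Big)\le v_t\|a\|_2^2,\qquad v_t=2^tt!. \tag{7}
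$$

Flipping spin $j$ changes the conditional law of spin $i$ by at most $\sum_{I\ni i,j}|\theta_I|$ in total variation. Summed over $i\neq j$, this is at most $(t-1)\lambda_0\le1/2$. By path coupling, Glauber dynamics contracts the Hamming transportation distance by the factor $1-1/(2p)$. A contraction by $1-c$ implies a spectral gap of at least $c$ (Levin and Peres, 2017, Theorems 13.1 and 14.6). Hence every multilinear $f$ satisfies

$$
\mathrm{Var}f\le2\sum_i\mathbb E\,\mathrm{Var}(f\mid z_{-i})\le2\sum_i\mathbb E(\partial_if)^2. \tag{8}
$$

Now let $f=\sum_Ia_Iz^I$, and consider a nonzero derivative $\partial_Kf$ with $0<|K|<t$. Flip all spins in one part that meets $K$ and in one part that does not. This preserves $P_\theta$ and negates $\partial_Kf$, so $\mathbb E\,\partial_Kf=0$. We can therefore apply (8) successively $t$ times. Each $a_I^2$ appears $t!$ times in the result, which proves (7).

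*Accuracy forces correlation.* Clip the output $w$ to $[-b,b]$ in each coordinate. Let $\mu_I=\mathbb E_\theta z^I$, and define

$$
Y_l=\sum_{I\in\mathcal E}(b^2-\theta_I^2)\,w_I\,(d_l^I-\mu_I).
$$

Differentiating the likelihood gives $\partial_{\theta_I}\mathbb E_\theta w_I=\sum_l\mathbb E_\theta[w_I(d_l^I-\mu_I)]$. Integrating by parts in $\theta_I$ then gives

$$\sum_l\mathbb EY_l=2\sum_{I\in\mathcal E}\mathbb E[\theta_Iw_I].$$

On success, $\theta_Iw_I\ge\theta_I^2-\alpha|\theta_I|$. In all cases, $\theta_Iw_I\ge-b|\theta_I|$. The success probability is at least $2/3$ for each $\theta$, so

$$
\mathbb E[\theta_Iw_I]\ge\frac23\Big(\frac{b^2}3-\frac{\alpha b}2\Big)-\frac{b^2}6=\frac{b^2}{36}.
$$

Thus $\sum_l\mathbb EY_l\ge sb^2/18$.

*Privacy limits correlation.* Define $Y_l'$ like $Y_l$, but compute $w$ with $d_l$ replaced by an independent copy. Given $\theta$, this $w$ is independent of $d_l$. So $\mathbb EY_l'=0$, and (7) gives $\mathbb E|Y_l'|\le b^3\sqrt{v_ts}$.

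Both $Y_l$ and $Y_l'$ are bounded by $2sb^3$ in absolute value. We apply the DP inequality to their upper and lower tails and integrate, which gives

$$
\mathbb EY_l\le\sinh(\epsilon)\,\mathbb E|Y_l'|+4\delta sb^3\le2\epsilon b^3\sqrt{v_ts}+4\delta sb^3.
$$

Sum over $l$ and use $4n\delta b\le1/36$. We obtain $sb^2/36\le2n\epsilon b^3\sqrt{v_ts}$, that is,

$$n\ge\frac{\sqrt s}{72\sqrt{v_t}\,b\epsilon}.\qquad∎$$

### E.2 Graph Recovery

Let $\gamma=2^t\eta$. Let $P_0$ be the product model with field $\lambda-\gamma/2$ at every node. Take disjoint sets $I_1,\dots,I_m$ of size $t$, and let $E_k$ be the event that all spins in $I_k$ equal $-1$. Then

$$q:=P_0(E_k)\le e^{-2t(\lambda-\gamma/2)}\le e^te^{-2t\lambda}.$$

Define $P_k\propto P_0\,e^{\gamma\mathbf 1_{E_k}}$. Since $\gamma\mathbf 1_{E_k}=\eta\prod_{i\in I_k}(1-z_i)$, this model has order $t$ and width at most $\lambda$. It is $\eta$-identifiable, and its graph is the clique on $I_k$. Both graph recovery and $(\eta/3)$-accuracy therefore identify $k$.

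The density of $P_k$ with respect to $P_0$ is $(1+c\mathbf 1_{E_k})/(1+cq)$, where $c=e^\gamma-1\le2\gamma$. Hence

$$
\mathrm{KL}(P_k\|P_0)\le\chi^2(P_k\|P_0)\le4\gamma^2q,\qquad \mathrm{TV}(P_k,P_0)\le2\gamma q.
$$

Fano's inequality gives $4n\gamma^2q\ge\frac23\log m-\log2\ge\frac13\log m$. This proves the first term, without using privacy.

For the second term, choose an index $k$ that the algorithm reports with probability at most $1/m$ on data from $P_0$. Couple the datasets drawn from $P_k$ and $P_0$ optimally, record by record. By Markov's inequality, they differ in at most $h=12\gamma qn$ records with probability at least $5/6$. Iterating the DP inequality over these records gives

$$
\frac23\le\frac16+e^{\epsilon h}\Big(\frac1m+\frac\delta\epsilon\Big).
$$

Since $\min(m,\epsilon/\delta)\ge8$, this implies

$$\epsilon h\ge\log\frac{\min(m,\epsilon/\delta)}4\ge\frac13\log\min(m,\epsilon/\delta).$$

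This proves the second term. ∎

### E.3 Pure Privacy

Let $k=\lfloor\lambda/(3\alpha)\rfloor\ge1$ and $g=\lfloor m/k\rfloor\ge6$. Consider bipartite graphs in which each side consists of $k$ groups of $g$ vertices. Choosing a perfect matching between every left group and every right group gives $(g!)^{k^2}$ distinct $k$-regular graphs.

Represent each left vertex by $t-1$ spins and each right vertex by one spin. Every edge then becomes a set of $t$ spins, to which we give the coefficient $3\alpha$. These models belong to $\Theta$ and are $3\alpha$-identifiable. Either task identifies the bipartite graph.

Fix any dataset $D_0$. It differs from every other dataset in at most $n$ records. So an $\epsilon$-DP algorithm that succeeds on all these models reports each of them on $D_0$ with probability at least $\frac23e^{-\epsilon n}$. These outcomes are disjoint, so

$$
\epsilon n\ge k^2\log(g!)-\log\tfrac32\ge\tfrac14k^2g\log g\ge c_t\frac{\lambda p}\alpha\log\frac{p\alpha}\lambda.\qquad∎
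$$
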